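# A short proof of the Denysov–Semenov convergence theorem for the adaptive operator extrapolation method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive operator extrapolation method finds a zero of the sum of a maximal monotone operator and a monotone Lipschitz continuous operator. Denysov and Semenov proved that it converges weakly when a zero exists, the Banach space is 2-uniformly convex and uniformly smooth, and the normalized duality mapping is sequentially weakly continuous. We give a shorter proof, for the same range of parameters. A solution is attached to the trajectory as its last point, and one convexity inequality is summed along the resulting path. The proof needs no Lyapunov function, no three-point identity and no theorem on maximality of a sum. It also allows uniform smoothness to be replaced by smoothness.

**Keywords**

Maximal monotone operator, operator inclusion, forward-reflected-backward algorithm, adaptive step size, weak convergence, summation by parts, 2-uniformly convex Banach space

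## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. This note concerns the operator inclusion

$$\text{find } x\in E:\quad 0\in (A+B)x, \tag{1}$$

in which $A:E\to 2^{E^*}$ is maximal monotone and $B:E\to E^*$ is monotone and $L$-Lipschitz continuous. Variational inequalities, convex minimization problems and convex-concave saddle problems are standard instances [2].

In a Hilbert space, the classical method for (1) is the forward-backward iteration [3]

$$x_{n+1}=(I+\lambda A)^{-1}(x_n-\lambda Bx_n),$$

which can diverge when $B$ is not cocoercive. Tseng [4] restored convergence by evaluating $B$ a second time at each step. Malitsky and Tam [5] showed that one evaluation is enough if the previous value is reused:

$$x_{n+1}=(I+\lambda A)^{-1}\big(x_n-\lambda Bx_n-\lambda(Bx_n-Bx_{n-1})\big),\qquad 0<\lambda<\tfrac1{2L}.$$

This scheme is called the forward-reflected-backward method or the operator extrapolation method [6]. Tseng's method was carried over to Banach spaces in [7]. Banach space versions of operator extrapolation are studied in [1, 8, 9], and a recent adaptive version in $\mathbb R^n$ is given in [10].

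Denysov and Semenov [1] choose the step sizes $\lambda_n$ without knowledge of $L$ (Algorithm 1 below). Their main theorem states that the iterates converge weakly to a solution of (1). It assumes that a solution exists, that $E$ is 2-uniformly convex and uniformly smooth, and that the normalized duality mapping $J$ is sequentially weakly continuous. Their proof follows [5] and is built on the Lyapunov function

$$D(z,x_n)+2\lambda_{n-1}\langle Bx_{n-1}-Bx_n,x_n-z\rangle+\tau\mu\frac{\lambda_{n-1}}{\lambda_n}D(x_n,x_{n-1}),$$

where $z$ is a solution, $D$ is Alber's functional, and $\tau,\mu$ are parameters of the method. One estimate shows that this function decreases, and a second shows that it is eventually nonnegative. The last two terms are then removed to obtain convergence of $D(z,x_n)$. Weak cluster points are identified using the uniform continuity of $J$ on bounded sets and the maximality of $A+B$.

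Two other analyses are close to ours. Morin, Banert and Giselsson [11] absorb the extrapolation term into a corrected iterate. Their Lyapunov function is then a sum of squares, but the computation uses the inner product of a Hilbert space. Kotsalis, Lan and Li [6, Proposition 2.2] obtain rates for variational inequalities in $\mathbb R^n$ by summing one-step inequalities and estimating the remaining boundary term separately.

We prove the theorem of [1], with smoothness in place of uniform smoothness, by an argument that has two simplifications.

- We sum the strong convexity inequality for $\|\cdot\|^2$ along the path $x_1,\dots,x_n,z$. The last edge is treated like every other edge. Hence one estimate does the work of both estimates above, and no Lyapunov function has to be found.
- We keep the nonnegative terms that come from monotonicity, which the proofs in [1, 5, 11] discard. They form a convergent series. Its terms tend to zero, which shows that weak cluster points are solutions. Its partial sums converge, which shows that there is only one cluster point. The distances $D(z,x_n)$ are never studied.

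Several ingredients are borrowed. The vector $p_n$ of Section 3 is the dual space form of the corrected iterate of [11]. Summation along a chain with a free endpoint is Rockafellar's device from the theory of cyclic monotonicity [12]. The resulting bound is a summed energy estimate of the same kind as those in [5, 6]; our contribution is the way it is derived and used. Lemma 1 adapts Minty's maximality argument [13]. The final comparison of two cluster points is the usual step behind Opial's lemma [14], isolated in a similar form in [15, Section 5.1].

Section 2 collects the background, and Section 3 states the algorithm and rewrites it. The theorem is proved in Section 4. Sections 5 and 6 record the special cases considered in [1].

## 2. Preliminaries

We write $\|\cdot\|_*$ for the norm of $E^*$, $\langle x^*,x\rangle$ for the duality pairing, and $\rightharpoonup$ for weak convergence. Throughout, $E$ is smooth and 2-uniformly convex. Smoothness means that for each $x\in E$ there is exactly one $Jx\in E^*$ with

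$$\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2 .$$

The space is 2-uniformly convex if its modulus of convexity satisfies $\delta_E(\varepsilon)\ge c\varepsilon^2$ for some $c>0$. Such a space is strictly convex and reflexive [16], so each bounded sequence in it has a weakly convergent subsequence. The mapping $J$ is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$.

An operator $T:E\to2^{E^*}$ with graph $\Gamma(T)$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ for all $(y,v),(y',v')\in\Gamma(T)$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Two classical facts are needed even to state the algorithm. The first is that, for maximal monotone $A$ and $\gamma>0$, the operator $(J+\gamma A)^{-1}$ is single-valued and defined on all of $E^*$ [17]. The second is that there is a constant $\mu\ge1$ such that [18]

$$2\langle Jx,y-x\rangle\le\|y\|^2-\|x\|^2-\frac1\mu\|y-x\|^2\qquad\forall x,y\in E. \tag{2}$$

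With $D(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2$, this reads $D(y,x)\ge\mu^{-1}\|y-x\|^2$. So $\mu$ is exactly the constant that the algorithm of [1] takes as input. Adding (2) to the same inequality with $x$ and $y$ exchanged gives

$$\langle Jx-Jy,x-y\rangle\ge\frac1\mu\|x-y\|^2 . \tag{3}$$

From now on $T=A+B$ and $S=T^{-1}0$. The operator $T$ is monotone. The next lemma is usually deduced from the maximality of $T$, but a single test point is enough to prove it.

**Lemma 1.** Let $A$ be maximal monotone, let $B$ be $L$-Lipschitz continuous, and let $u\in E$. If $\langle v,u-y\rangle\le0$ for all $(y,v)\in\Gamma(T)$, then $u\in S$.

**Proof.** Take $\gamma>0$ with $\gamma\mu L<1$ and put $y=(J+\gamma A)^{-1}(Ju-\gamma Bu)$. Then

$$v=\gamma^{-1}(Ju-Jy)-(Bu-By)\in Ty .$$

By (3), $0\ge\langle v,u-y\rangle\ge\big(\frac1{\gamma\mu}-L\big)\|u-y\|^2$. Hence $y=u$ and $v=0$, that is, $0\in Tu$. ∎

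## 3. Algorithm

The method of [1] is the following. Its first step is written there with $J^A_{\lambda_n}\circ J^{-1}$, where $J^A_\lambda=(J+\lambda A)^{-1}J$; this is the same operator as below.

**Algorithm 1.**

Fix $x_0,x_1\in E$, $\lambda_0,\lambda_1>0$ and $\tau\in\big(0,\frac1{2\mu}\big)$. For $n=1,2,\dots$ perform the following steps.

1. Put
$$x_{n+1}=(J+\lambda_nA)^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big).$$
2. Put
$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\ \tau\dfrac{\|x_{n+1}-x_n\|}{\|Bx_{n+1}-Bx_n\|_*}\right\},& Bx_{n+1}\ne Bx_n,\\[2mm] \lambda_n,& Bx_{n+1}=Bx_n.\end{cases}$$

**Remark 1.** In [1] the iteration may stop when $x_{n-1}=x_n=x_{n+1}$. In that case step 1 gives $-Bx_n\in Ax_n$, so $x_n$ is a solution and all later iterates would equal it. We therefore omit the test.

Define

$$p_n=Jx_n-\lambda_{n-1}(Bx_n-Bx_{n-1}).$$

Step 1 says that $p_n-\lambda_nBx_n-Jx_{n+1}\in\lambda_nAx_{n+1}$. Adding $\lambda_nBx_{n+1}$ to both sides, we obtain

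$$p_n-p_{n+1}\in\lambda_nTx_{n+1}. \tag{4}$$

By step 2, the sequence $(\lambda_n)_{n\ge1}$ does not increase and never falls below $\min\{\lambda_1,\tau/L\}$. Thus $\lambda_n\to\lambda>0$ and $\lambda_{n-1}/\lambda_n\to1$. Step 2 also gives $\lambda_n\|Bx_n-Bx_{n-1}\|_*\le\tau\|x_n-x_{n-1}\|$ for $n\ge2$. Fix $\theta\in\big(\tau,\frac1{2\mu}\big)$. Then for all large $n$

$$\|p_n-Jx_n\|_*\le\theta\|x_n-x_{n-1}\|. \tag{5}$$

We discard finitely many initial terms and renumber, so that (4) and (5) hold for all $n\ge1$. These two relations and $\lambda_n\to\lambda>0$ are all that we use about the algorithm.

## 4. Proof of convergence

For $z\in E$ put

$$s_k(z)=\langle p_k-p_{k+1},\,x_{k+1}-z\rangle .$$

The proof rests on one estimate, in which the operators $A$ and $B$ play no part.

**Lemma 2.** Suppose that (5) holds for all $n\ge1$. For every $z\in E$ there is a constant $C(z)$ such that, for all $n\ge1$,

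$$2\sum_{k=1}^{n-1}s_k(z)+\Big(\frac1\mu-2\theta\Big)\Big(\sum_{k=1}^{n-1}\|x_{k+1}-x_k\|^2+\|z-x_n\|^2\Big)\le C(z). \tag{6}$$

**Proof.** Fix $n$ and consider the path $(y_0,\dots,y_{n+1})=(x_0,\dots,x_n,z)$, with edge lengths $d_k=\|y_k-y_{k-1}\|$. For $1\le k\le n$, inequalities (2) and (5) give

$$2\langle p_k,y_{k+1}-y_k\rangle\le\|y_{k+1}\|^2-\|y_k\|^2-\frac1\mu d_{k+1}^2+2\theta d_kd_{k+1}.$$

Sum over $k$ and use $2d_kd_{k+1}\le d_k^2+d_{k+1}^2$:

$$2\sum_{k=1}^n\langle p_k,y_{k+1}-y_k\rangle+\Big(\frac1\mu-2\theta\Big)\sum_{k=1}^nd_{k+1}^2\le\|z\|^2-\|x_1\|^2+\theta\|x_1-x_0\|^2 .$$

Write $y_{k+1}-y_k=(y_{k+1}-z)-(y_k-z)$ and sum by parts. Since $y_{n+1}=z$,

$$\sum_{k=1}^n\langle p_k,y_{k+1}-y_k\rangle=\langle p_1,z-x_1\rangle+\sum_{k=1}^{n-1}s_k(z).$$

This proves (6) with $C(z)=\|z\|^2-\|x_1\|^2+\theta\|x_1-x_0\|^2-2\langle p_1,z-x_1\rangle$. ∎

Every uniformly smooth space is smooth, so the following statement contains Theorem 1 of [1].

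**Theorem 1.** Let $E$ be a smooth, 2-uniformly convex real Banach space whose normalized duality mapping $J$ is sequentially weakly continuous. Let $A:E\to2^{E^*}$ be maximal monotone, let $B:E\to E^*$ be monotone and Lipschitz continuous, and let $(A+B)^{-1}0\ne\varnothing$. Then the sequence $(x_n)$ of Algorithm 1 converges weakly to a point of $(A+B)^{-1}0$.

**Proof.** By (4) and the monotonicity of $T$,

$$s_k(y)\ge\lambda_k\langle v,x_{k+1}-y\rangle\qquad\forall (y,v)\in\Gamma(T). \tag{7}$$

In particular, $s_k(z)\ge0$ for $z\in S$. Since $2\theta<1/\mu$, all terms on the left of (6) are then nonnegative. Therefore

$$(x_n)\text{ is bounded},\qquad \|x_{n+1}-x_n\|\to0,\qquad \sum_{k=1}^\infty s_k(z)<\infty\quad\forall z\in S.$$

By (5), also $\|p_n-Jx_n\|_*\to0$. We will use twice the identity

$$s_k(y)-s_k(z)=\langle p_k-p_{k+1},z-y\rangle\qquad\forall y,z\in E. \tag{8}$$

*Weak cluster points are solutions.* Let $x_{n_j}\rightharpoonup u$. Then $x_{n_j+1}\rightharpoonup u$ as well. By the weak continuity of $J$, both $p_{n_j}$ and $p_{n_j+1}$ converge weakly to $Ju$. Fix $z\in S$. Since $s_k(z)\to0$, identity (8) shows that $s_{n_j}(y)\to0$ for every $y\in E$. Passing to the limit in (7) along $k=n_j$, we get $\lambda\langle v,u-y\rangle\le0$ for all $(y,v)\in\Gamma(T)$. Lemma 1 gives $u\in S$.

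*There is only one weak cluster point.* Let $x_{n_j}\rightharpoonup u$ and $x_{m_j}\rightharpoonup w$, so that $u,w\in S$. By (8),

$$\langle p_1-p_n,u-w\rangle=\sum_{k=1}^{n-1}s_k(w)-\sum_{k=1}^{n-1}s_k(u),$$

and both sums converge as $n\to\infty$. Hence $\langle p_n,u-w\rangle$ has a limit. Along the two subsequences this limit equals $\langle Ju,u-w\rangle$ and $\langle Jw,u-w\rangle$. So $\langle Ju-Jw,u-w\rangle=0$, and $u=w$ by (3).

A bounded sequence in a reflexive space with a single weak cluster point converges weakly to that point. ∎

**Remark 2.** Lemma 2 shows where the restriction $\tau<\frac1{2\mu}$ comes from. Convexity gains $d_k^2/\mu$ on each edge, and each edge loses at most $\theta d_k^2$ to each of its two neighbours. For constant steps in a Hilbert space, the corresponding threshold $\frac1{2L}$ cannot be raised [19].

## 5. Algorithm variants

The variants considered in [1] are special cases of Algorithm 1. In this section $E$ is smooth and 2-uniformly convex, and $J$ is sequentially weakly continuous.

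**Corollary 1.** Let $A$ and $B$ satisfy the assumptions of Theorem 1, let $L$ be a Lipschitz constant of $B$, and let $0<\lambda<\frac1{2\mu L}$. For any $x_0,x_1\in E$, the sequence

$$x_{n+1}=(J+\lambda A)^{-1}(Jx_n-2\lambda Bx_n+\lambda Bx_{n-1})$$

converges weakly to a point of $(A+B)^{-1}0$.

**Proof.** Run Algorithm 1 with $\lambda_0=\lambda_1=\lambda$ and $\tau=\lambda L$. Step 2 then never changes the step size, and Theorem 1 applies. ∎

For $A=0$, step 1 of Algorithm 1 becomes

$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big).$$

**Corollary 2.** If $B$ is monotone, Lipschitz continuous and has a zero, this sequence converges weakly to a zero of $B$. In particular, let $f:E\to\mathbb R$ be a convex functional that has a minimizer and a Lipschitz continuous Fréchet derivative. Then for $B=\nabla f$ the sequence converges weakly to a minimizer of $f$.

**Proof.** Apply Theorem 1 with $A=0$. The derivative of a convex functional is monotone, and its zeros are the minimizers. ∎

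## 6. Application to variational inequalities

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B:H\to H$. The variational inequality

$$\text{find } x\in C:\quad \langle Bx,y-x\rangle\ge0\quad\forall y\in C \tag{9}$$

is problem (1) with $A=N_C$, the normal cone of $C$. This operator is maximal monotone, and $(I+\lambda N_C)^{-1}$ is the metric projection $P_C$ [2]. Here $J=I$ and $\mu=1$, so Theorem 1 gives the following.

**Corollary 3.** Let $B$ be monotone and Lipschitz continuous, and suppose that (9) has a solution. Take $x_0,x_1\in H$, $\lambda_0,\lambda_1>0$ and $\tau\in(0,\frac12)$, and update $\lambda_n$ by step 2 of Algorithm 1. Then the sequence

$$x_{n+1}=P_C\big(x_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big)$$

converges weakly to a solution of (9).

## 7. Conclusions

The convergence theorem of [1] follows from inequality (2), summed once along a path that ends at a solution. Apart from reflexivity, the proof uses only the two facts that are needed to define the algorithm. It covers the whole range $0<\tau<\frac1{2\mu}$ and needs smoothness of the space rather than uniform smoothness.

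Two restrictions of [1] remain. The space must be 2-uniformly convex, because (2) has to absorb the quadratic error coming from (5). The mapping $J$ must be sequentially weakly continuous, which fails, for example, in $L_p[0,2\pi]$ for $1<p<2$ [14]. We do not settle whether either assumption can be removed.
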